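# A Fourth-Power Law for Test-Time Compute with a Limited Number of Comparisons per Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a large language model (LLM) generates a correct solution with probability $p$, and prefers a correct solution to an incorrect one with probability at least $1/2+\gamma$. Chen et al. showed that a knockout tournament then fails with probability as small as desired. Their efficient guarantee compares the same pair more than $\gamma^{-2}$ times. With one comparison per pair, the tournament's cost is exponential in $1/\gamma$.

We determine what is possible when each pair may be compared at most $K$ times and candidates are examined only through comparisons. Let $p,\gamma,\delta\le 1/4$, and let $K$ be at most $\gamma^{-2}$ divided by a logarithmic factor. Up to logarithmic factors, the optimal expected number of LLM calls for failure probability $\delta$ is
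$$\frac{\log(1/\delta)}{p\,K\,\gamma^{4}},$$
and the optimal expected number of candidates is $\log(1/\delta)/(pK\gamma^2)$. The lower bound holds for all adaptive algorithms on a single known instance with four types of solutions. The upper bound comes from an elimination algorithm that assumes nothing about comparisons between two correct or two incorrect solutions. For constant $K$ and small $\gamma$, the bounds match up to constant factors once $p$ and $\delta$ are small enough.

## 1 Introduction

A common way to spend test-time compute is to sample many solutions and let an LLM judge them in pairs. Chen, Pan, Li, Ding and Zhou [1] proved that this can succeed with probability arbitrarily close to one. Their knockout algorithm samples $N$ candidates and decides each match by $K$ comparisons. They give one guarantee for growing $N$ and $K$, and another for growing $N$ with $K$ fixed.

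The second regime is the one their experiments occupy. Accuracy there stops improving beyond $K=2$ or $4$, which they attribute to the judge's low decoding temperature [1, Appendix D.2]. A judge that always repeats its verdict on a pair, with independent verdicts on different pairs, is exactly the case $K=1$.

**Goal of this work.** We ask how far the fixed-$K$ guarantee can be improved by any algorithm of the following kind.

**Definition 1.1.** An algorithm is *$K$-limited* if it generates and compares candidates adaptively, compares each unordered pair at most $K$ times, and returns one of the candidates. It may be randomized. It learns about candidates only through comparison outcomes.

Throughout, $p,\gamma,\delta\in(0,1/4]$ and $L=\log(1/\delta)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(L/(p\gamma))$.

**Limitations of existing methods.** For $K=1$, the knockout algorithm needs $(p\delta)^{-\Theta(1/\gamma)}$ candidates, and this is not an artifact of its analysis (Appendix B). The league algorithm of [1] spreads its comparisons over many opponents. However, it needs a different assumption, since an incorrect solution can have the best average win rate even when it tends to lose to every correct one [1, Example C.3].

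**Main contributions.** We prove a lower bound for all $K$-limited algorithms (Theorem 2.2) and give an algorithm that nearly meets it (Theorem 3.2). When $\gamma^2\log(L/(p\gamma))$ is below an absolute constant, the picture is as follows.

| Method | Candidates | LLM calls |
|---|---|---|
| Knockout, $K$ unrestricted [1, Theorem 2.3] | $O(L/p)$ | $\tilde O(L^2/(p\gamma^2))$ |
| Knockout, $K=1$ [1, Theorem 2.4] | $(p\delta)^{-\Theta(1/\gamma)}$ | $(p\delta)^{-\Theta(1/\gamma)}$ |
| Best $1$-limited algorithm, in expectation | $\tilde\Theta(L/(p\gamma^2))$ | $\tilde\Theta(L/(p\gamma^4))$ |

So the exponential dependence on $1/\gamma$ and the power law in $1/\delta$ can both be removed without repeating any comparison. But new opponents are not a full substitute for repetition. At a fixed failure probability, forbidding repetition raises the cost from $\gamma^{-2}$ to $\gamma^{-4}$, up to logarithms.

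## 2 A lower bound for limited algorithms

**Formal notations.** Candidates are independent samples from the generator. Comparing $x$ with $y$ returns $Z=1$ if $x$ wins and $Z=-1$ otherwise. Given the candidates, different calls are independent and $\mathbb E Z=A(x,y)=-A(y,x)$. We write $N$ for the number of generated candidates and $T$ for the total number of calls. The following is Assumption 2.1 of [1], with $p_{\rm gen}=p$ and $p_{\rm comp}=1/2+\gamma$.

**Assumption 2.1.** A generated candidate is correct with probability at least $p$. Whenever $x$ is correct and $y$ is incorrect, $A(x,y)\ge2\gamma$.

### 2.1 The hard instance

Let $\gamma\le1/128$, and put $\rho=2p$ and $\kappa=8\gamma$. Each candidate has two independent hidden attributes: a bit $r\sim\mathrm{Bernoulli}(\rho)$ and a weight $w$ uniform on $\{1,2\}$. A candidate is correct exactly when $(r,w)=(1,1)$. We call the type $(1,2)$ a *decoy*.

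In each comparison, a fair coin makes one candidate the *examinee* $e$ and the other the *examiner* $f$. A sign $\sigma\in\{\pm1\}$ is drawn with mean $\kappa w_f(r_e-\rho)$, and the examinee wins if $\sigma=1$. Thus
$$A(x,y)=\frac\kappa2\Big[w_y(r_x-\rho)-w_x(r_y-\rho)\Big].$$

If $x$ is correct, this equals $\kappa(1-\rho)/2\ge2\gamma$ against a decoy, and is at least $\kappa/2$ against any $y$ with $r_y=0$. So Assumption 2.1 holds. The judge has no preference cycles, since it orders candidates by $(r-\rho)/w$.

### 2.2 Analysis of the number of calls

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Put*
$$K_*=\min\Big\{K^2,\ K\log\frac{L}{p\gamma}\Big\},\qquad L_*=\frac{L^2}{L+\log(1/\gamma)},$$
*and suppose that $K_*\gamma^2\le c$. Every $K$-limited algorithm that fails with probability at most $\delta$ on the instance above satisfies*
$$\mathbb E\,T\ge\frac{c\,L_*}{pK_*\gamma^4}\qquad\text{and}\qquad\mathbb E\,N\ge\frac{c\,L_*}{pK_*\gamma^2}.$$

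The proof is in Appendix A.1. Note that $L_*\ge L/2$ when $\delta\le\gamma$, and that $L_*\ge L/(1+\log(1/\gamma))$ always.

The intuition is as follows. A decoy and a correct candidate have the same average win rate. They differ only as examiners, and the difference is visible only on examinees whose bit $r$ is known. Telling them apart takes about $L/\gamma^2$ verdicts on examinees with $r=1$. Each such examinee supplies at most $K$ verdicts and costs about $1/(p\gamma^2)$ calls to find.

The proof must also exclude algorithms that combine weak evidence about many examinees, or decide whom to study after seeing the verdicts. The instance is built for this purpose: once the weights are given, the posterior of the bits remains a product measure under any adaptive strategy.

## 3 A two-stage sieve-style algorithm

We now give an algorithm that needs only Assumption 2.1. We describe it for $K=1$. For larger $K$, each comparison is replaced by a majority vote.

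The difficulty is that matches between two correct candidates, or two incorrect ones, can distort ordinary scores arbitrarily. We therefore record results in a quadratic form that vanishes on all such matches when evaluated at the true labels.

**The sieve.** Algorithm 1 reduces a group of $n$ candidates to $m$ survivors. It has a tolerance $\beta\in(0,1/4]$ and uses
$$q=\lceil\beta n\rceil\le m,\qquad d=\lceil2^{10}\gamma^{-2}\beta^{-6}\rceil,\qquad\eta=\frac{\beta^{3/4}}{4\sqrt d}.$$
We identify a symmetric matrix $\Phi$ with the form $\Phi(s)=s^\top\Phi s$.

> **Algorithm 1 (sieve).** Give each candidate $d$ lives and set $G=0\in\mathbb R^{n\times n}$. While more than $m$ candidates are alive, do the following.
>
> 1. Find $z>\lambda_{\max}(G)$ such that $W=(zI-G)^{-2}$ has trace $n$. The *rating* of $i$ is $W_{ii}$.
> 2. Among the $q$ lowest-rated living candidates, choose a *challenger* $i$ with the fewest past opponents in the group.
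> 3. Draw $j$ uniformly from the group. It is *eligible* if it is alive, differs from $i$, has never met $i$, and satisfies $W_{ii}\le W_{jj}\le1/\beta$.
> 4. If $j$ is not eligible, set $\Phi=0$. Otherwise put $\alpha=W_{ii}-W_{ij}$ and $\alpha'=W_{jj}-W_{ij}$.
>    - If $\alpha<0$, set $\Phi(s)=s_i(s_i-s_j)$.
>    - If $\alpha\ge0$, compare $i$ with $j$ to obtain $Z$, and set $\Phi(s)=Z\,(s_i-s_j)\big(s_i+\frac{\alpha}{\alpha'}s_j\big)$.
> 5. Add $\eta\Phi$ to $G$. The challenger loses one life, and is eliminated if it has none left.

Since $W$ is positive definite, $\alpha+\alpha'>0$. Eligibility gives $\alpha\le\alpha'$, so $\alpha/\alpha'\in[0,1]$ whenever it is used. The sieve takes at most $nd$ steps. Each needs one eigendecomposition and the root of one scalar equation.

**Lemma 3.1.** *Let $S$ be a subset of the group such that $A(i,j)\ge2\gamma$ for all $i\in S$ and $j\notin S$. Suppose that at most $\beta^2n^2/2-nd$ pairs of the group were compared earlier. For every $\ell>0$, with probability at least $1-e^{-\ell}$, one of the following holds:*

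1. *fewer than $4q$ survivors lie outside $S$;*
2. *at most $\beta(|S|+\ell)$ members of $S$ are eliminated.*

The proof is in Appendix A.2. The number of lives does not depend on $n$ or on the density of $S$, which is what makes the final cost linear in $1/p$.

**The proposed algorithm.** For a large absolute constant $C_0$, put
$$\lambda=\log\frac1{p\gamma},\qquad b=\Big\lceil\frac{C_0(L+\lambda^{17})}{\gamma^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac4p\Big\rceil,\qquad J'=\Big\lceil\log_2\frac1\gamma\Big\rceil.$$
The $t$-th sieve uses tolerance $\beta_t=1/(512t^2)$.

1. *Generation.* Sample $2^Jb$ candidates.
2. *Aggregation.*
   - **(a) Halving.** Run $J$ sieves, each keeping half of the group.
   - **(b) Cleaning.** For $s=1,\dots,J'$, run a sieve with all verdicts reversed and $m=\lceil2^{1-s}b/16\rceil+4q$. Discard its survivors and keep everyone else.
   - **(c) League.** Discard the candidates that have met more than $b/4$ of the remaining ones. The *score* of a candidate is its wins minus its losses against all remaining candidates it had not met before the league. Compute scores one at a time in random order, reusing league results. Return the first candidate with score at least $-\gamma b/4$.

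**Analysis of success probability and computational efficiency.**

**Theorem 3.2.** *Let $1\le K\le\gamma^{-2}$. Under Assumption 2.1, the algorithm is $K$-limited, fails with probability at most $\delta$, and satisfies*
$$N=O\Big(\frac{L+\lambda^{17}}{pK\gamma^2}\Big),\qquad\mathbb E\,T=O\Big(\frac{L+\lambda^{17}}{K\gamma^4}\Big(\frac1p+\log^{13}\frac1\gamma\Big)\Big).$$

The proof is in Appendix A.3. The two theorems combine as follows.

**Corollary 3.3.** *Suppose that $K_*\gamma^2\le c$. Consider $K$-limited algorithms that fail with probability at most $\delta$ on every instance satisfying Assumption 2.1. Their optimal worst-instance values of $\mathbb E\,T$ and $\mathbb E\,N$ are*
$$\tilde\Theta\Big(\frac{L}{pK\gamma^4}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\frac{L}{pK\gamma^2}\Big).$$
*If $K$ is constant, $L\ge\lambda^{17}$ and $1/p\ge\log^{13}(1/\gamma)$, both hold with $\Theta$ in place of $\tilde\Theta$.*

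In the last regime, the best failure probability at expected cost $T$ is $\exp(-\Theta(p\gamma^4T))$.

**Remark 3.4.** Only the league has a cost that can exceed its stated bound. For $K=1$ and $L\le1/(p\gamma)$, it can be truncated so that the bound on $T$ holds on every run (Appendix A.3).

## 4 Related works

The closest work is [1], from which we take the model and the question. Selection with repeatable noisy comparisons goes back at least to Feige et al. [2]. Leucci and Liu [3] treat approximate minimum selection in a total order, using a knockout with increasingly long matches. Gong and Sellke [4] treat selection from an infinite pool when each item can be tested on its own. Hanneke et al. [5] use a round-robin in which every mixed pair is judged correctly.

Comparisons that cannot be repeated were studied by Braverman and Mossel [6]. There, every verdict is a noisy observation of one total order. Assumption 2.1 constrains only the mixed pairs, and our hard instance exploits the freedom left among incorrect solutions.

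Fourth powers of the bias also appear in clustering with a persistent faulty oracle. For two clusters on $n$ items and bias $\gamma$, Mazumdar and Saha [7] prove a lower bound of order $n/\gamma^2$. Peng and Zhang [8] give an efficient algorithm with an additional $\log^2n/\gamma^4$ term, and Del Pia et al. [9] treat semi-random noise. These works recover whole clusters from same-cluster queries. Here only one item is needed, the pool is unlimited, and each query points toward the better item. We know of no earlier fourth-power lower bound for this selection problem.

Several ingredients are borrowed. The examiners resemble the workers of unequal reliability in Dawid and Skene [10]. The sieve's guarantee resembles that of the approximate halvers in [11]. Learning pairwise labels through a semidefinite relaxation follows Hazan et al. [12] and Christiano [13]. The potential in Appendix A.2 is the barrier of Batson et al. [14], in the online form of Allen-Zhu et al. [15]. The new steps are the hard instance with its analysis, and the update that is neutral both for the current ratings and for all same-label matches.

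## 5 Limitations and future work

Logarithmic gaps remain outside the last regime of Corollary 3.3, and the lower bound stops a logarithmic factor short of $K=\gamma^{-2}$. It does not cover methods that read the candidates, such as majority voting. The algorithm needs $p$, $\gamma$ and $\delta$ as inputs and is sequential. Its constants and logarithmic exponents are far from practical, and we report no experiments. Both theorems assume independent verdicts on different pairs. It would be useful to know how much correlation the upper bound tolerates.

## Structure of the appendix

Appendix A proves Theorem 2.2, Lemma 3.1 and Theorem 3.2. Appendix B shows that the fixed-$K$ knockout really is exponentially expensive. The letters $C,C_1,C_2$ denote absolute constants.

## A Proofs of main theorems

### A.1 Proof of Theorem 2.2

Since $K_*\ge K\ge1$, taking $c$ small ensures $\kappa\le1/16$ and $\kappa^2K\le1$. We may assume $\mathbb EN\le L/(p\gamma^4)$, as otherwise both bounds hold.

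Draw in advance the types of candidates $1,2,\dots$, the algorithm's randomness, and the coins that assign roles. The $t$-th comparison has examinee $e_t$, examiner $f_t$ and sign $\sigma_t$. The *history* consists of the algorithm's randomness, the coins, and the signs so far. Conditional expectations below are given the history and the whole sequence $w$ of weights.

Each sign depends on only one bit, so the bits are conditionally independent. Their posterior means $\pi_y(t)$ satisfy
$$\operatorname{logit}\pi_y(t)=\operatorname{logit}\rho+\sum_{s\le t:\ e_s=y}g(\sigma_s,w_{f_s}),\qquad g(\sigma,w)=\log\frac{1+\sigma\kappa w(1-\rho)}{1-\sigma\kappa w\rho}.$$
Write $\pi_t=\pi_{e_t}(t-1)$ and $u_t=\pi_t(1-\pi_t)$. The conditional mean of $\sigma_t$ is $\mu_t=\kappa w_{f_t}(\pi_t-\rho)$, and $|\mu_t|\le2\kappa\le1/8$.

**Step 1: how much is learned about the bits.** Define
$$Q=\kappa^2\,\mathbb E\sum_tu_t^2,\qquad M=\sum_y\sup_t(\pi_y(t)-\rho)^2.$$
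We claim that
$$\mathbb EM\le20Q,\qquad Q\le\rho\,\mathbb EN,\qquad Q\le10\rho\kappa^2\,\mathbb ET.\tag{1}$$

At time $t$ the martingale $\pi_{e_t}$ changes by $\sigma_t\kappa w_{f_t}u_t/(1+\sigma_t\mu_t)$. This increment has conditional variance $\kappa^2w_{f_t}^2u_t^2/(1-\mu_t^2)$, which lies between $\kappa^2u_t^2$ and $5\kappa^2u_t^2$. Hence
$$Q\le\sum_y\mathbb E(\pi_y(\infty)-\rho)^2\le5Q.$$
Doob's $L^2$ inequality gives the first claim.

Given that $y$ is generated, $\pi_y(\infty)$ lies in $[0,1]$ and has mean $\rho$. Its variance is then at most $\rho$, which gives the second claim.

For the third, let $\varphi(z)=z-1-\log z$. The inequality $\varphi(z)\ge(z-1)^2/(2\max\{z,1\})$ gives $(\pi-\rho)^2\le2\rho\,\varphi(\pi/\rho)$ for $\pi\in(0,1]$. The sum $\sum_y\varphi(\pi_y/\rho)$ starts at zero. With $\bar\mu_t=\kappa w_{f_t}(1-\rho)$, its conditional expected increment is
$$\mathbb E\log\frac{1+\sigma_t\mu_t}{1+\sigma_t\bar\mu_t}\le\frac{(\mu_t-\bar\mu_t)^2}{1-\bar\mu_t^2}\le5\kappa^2,$$
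because KL divergence is at most $\chi^2$ divergence. Summing over the comparisons proves (1).

**Step 2: the effect of changing one weight.** Let $w^x$ be $w$ with the weight of $x$ switched. Compute $\pi^x$ and $\mu^x$ from the same history using $w^x$. Put
$$\Delta^x_t=\mu_t^x-\mu_t,\qquad V_x=\sum_t(\Delta_t^x)^2.$$

Up to a sign fixed by $w_x$, the difference $h_{xy}(t)=\operatorname{logit}\pi^x_y(t)-\operatorname{logit}\pi_y(t)$ is a sum of at most $K$ terms $g(\sigma_s,2)-g(\sigma_s,1)$. There is one term for each time $x$ examined $y$.

We have $|g(\sigma,w)-\sigma\kappa w|\le\kappa^2w^2$, so each term is within $5\kappa^2$ of $\sigma_s\kappa$. It therefore has absolute value at most $2\kappa$, and conditional mean at most $7\kappa^2$ in absolute value. In particular $|h_{xy}(t)|\le2\kappa K$ always.

Let $n=20\,\mathbb EN$. The maximal Azuma–Hoeffding inequality and a union bound show that, with probability at least $0.95$,
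$$|h_{xy}(t)|\le7\kappa^2K+\kappa\sqrt{8K\log(40n^2)}\qquad\text{for all }x,y\le n\text{ and all }t.$$
Also $\log(40n^2)\le C\log(L/(p\gamma))$. Taking the better of the two bounds, we obtain an event $H$ of probability at least $0.95$ on which all these differences are at most $h=C_1\kappa\sqrt{K_*}$. For small $c$ we have $h\le1$.

Changing a logit by at most $h$ changes the probability $\pi$ by at most $(e^h-1)\pi(1-\pi)\le2h\pi(1-\pi)$. So on $H\cap\{N\le n\}$, for every $x\le N$,
$$|\Delta_t^x|\le4\kappa h\,u_t+\kappa\,\mathbf 1\{f_t=x\}\,|\pi_t-\rho|.$$
Since $x$ examines each candidate at most $K$ times, on this event
$$V_x\le V:=32h^2\kappa^2\sum_tu_t^2+2\kappa^2KM.$$
The right side does not depend on $x$. By (1) and Markov's inequality, $\mathbb P(V>v)\le0.05$, where
$$v=C_2\,\rho\kappa^2K_*\min\{\mathbb EN,\ \kappa^2\,\mathbb ET\}.\tag{2}$$

**Step 3: change of measure.** The likelihood ratio of the completed history under $w^x$ against $w$ is
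$$\Lambda_x=\prod_t(1+\xi^x_t),\qquad\xi_t^x=\frac{\sigma_t\Delta_t^x}{1+\sigma_t\mu_t}.$$
Each $\xi^x_t$ has conditional mean zero, and $|\xi^x_t|\le2|\Delta^x_t|\le1/2$. Using $\log(1+\xi)\ge\xi-\xi^2$, we get
$$\log\Lambda_x\ge\sum_t\xi^x_t-4V_x.$$

The $\xi_t^x$ remain martingale differences if we also condition on $r_x$. When $e_t\ne x$, this follows from the conditional independence of the bits. When $e_t=x$, we have $\Delta^x_t=0$, because $x$ never examines itself.

By Hoeffding's lemma, $\exp\big(-\theta\sum\xi^x_t-2\theta^2\sum(\Delta^x_t)^2\big)$ is thus a supermartingale given $r_x$. Taking $\theta=a/(4v)$ yields
$$\mathbb P\Big(r_x=1,\ V_x\le v,\ \sum_t\xi_t^x\le-a\Big)\le\rho\,e^{-a^2/(8v)}.$$
Choose $a=\sqrt{8v\log(20(1+\rho n))}$. The union of these events over $x\le n$ then has probability at most $0.05$.

Let $\hat x$ be the output. It is incorrect with probability at most $1/4$. Each of the events $\{N>n\}$, $H^c$, $\{V>v\}$ and the union above has probability at most $0.05$. So with probability at least $1/2$, the output has type $(1,1)$ and $\Lambda_{\hat x}\ge e^{-a-4v}$.

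The sequences $w$ and $w^x$ have the same distribution, and the output is determined by the history. Therefore
$$\delta\ge\sum_x\mathbb P(\hat x=x,\ w_x=2)=\sum_x\mathbb E\big[\mathbf 1\{\hat x=x,\ w_x=1\}\Lambda_x\big]\ge\tfrac12e^{-a-4v}.$$
Hence $a+4v\ge L-\log2\ge L/2$.

Finally, $\rho n\le40L/\gamma^4$ gives $a^2\le Cv(L+\log(1/\gamma))$. Either $4v\ge L/4$ or $a\ge L/4$, and in both cases $v=\Omega(L_*)$. Substituting into (2) proves both bounds. ∎

### A.2 Proof of Lemma 3.1

Let $\Phi_t$ be the form used at step $t$, and let $s$ be the indicator vector of $S$. We bound $\sum_t\Phi_t(s)$ from above on every run, and from below with high probability.

**Step 1: the upper bound.** Define
$$\Psi(G)=\min_{z>\lambda_{\max}(G)}\big[nz+\operatorname{Tr}(zI-G)^{-1}\big].$$
Then $\Psi(0)=2n$ and $\Psi(G)\ge n\lambda_{\max}(G)$. The minimizer is the $z$ chosen by the algorithm. Put $R=(zI-G)^{-1}$, so that $W=R^2$.

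Consider a step with $\Phi\ne0$, and let $P$ be the projection onto coordinates $i,j$. By construction $\Phi=P\Phi P$ and $\|\Phi\|\le2$. Moreover $\operatorname{Tr}(W\Phi)\le0$: it equals $\alpha<0$ in the first case, and $Z(\alpha-\frac\alpha{\alpha'}\alpha')=0$ in the second.

Both ratings are at most $1/\beta$, and $R_{ii}^2\le W_{ii}$. So $\operatorname{Tr}(PW)\le2/\beta$ and $\|PRP\|\le2\beta^{-1/2}$. The matrix $B=\eta R^{1/2}\Phi R^{1/2}$ therefore has norm at most $4\eta\beta^{-1/2}\le1/2$.

It follows that $z>\lambda_{\max}(G+\eta\Phi)$ and $(I-B)^{-1}\preceq I+B+2B^2$. Evaluating the new potential at the old $z$ gives
$$\Psi(G+\eta\Phi)-\Psi(G)\le\eta\operatorname{Tr}(W\Phi)+2\eta^2\operatorname{Tr}(\Phi R\Phi W)\le32\eta^2\beta^{-3/2}=\frac2d,$$
where we used $\Phi R\Phi\preceq8\beta^{-1/2}P$.

There are at most $nd$ steps, so $\lambda_{\max}(G)\le4$ at the end. Thus
$$\sum_t\Phi_t(s)\le\frac{4|S|}\eta=16|S|\sqrt d\,\beta^{-3/4}.\tag{3}$$

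**Step 2: the drift.** Condition on the candidates, the past, and the choice of $j$. If $s_i=s_j$, then $\Phi_t(s)=0$, whatever the judge does. If $(s_i,s_j)=(1,0)$ and $j$ is eligible, then $\Phi_t(s)$ is $Z$ or $1$. If $(s_i,s_j)=(0,1)$, it is $-Z\alpha/\alpha'$ or $0$.

In every case $\Phi_t(s)=\omega Y$, where $\omega\in[0,1]$ is already determined and $Y$ is a sign with mean at least $2\gamma$. By Hoeffding's lemma,
$$\mathbb E\,e^{-\gamma\omega Y}\le e^{-2\gamma^2\omega+\gamma^2\omega^2/2}\le e^{-\gamma^2\omega}.\tag{4}$$
We have $\omega=1$ when $i\in S$, $j\notin S$ and $j$ is eligible.

Call a step *critical* if the challenger lies in $S$ and at least $4q$ living candidates lie outside $S$. A living candidate can be ineligible for only three reasons.

- It is among the $q$ lowest-rated living candidates.
- Its rating exceeds $1/\beta$. There are at most $\beta n\le q$ of these, since the ratings sum to $n$.
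- It has met the challenger. At most $q^2/2$ pairs of the group are ever compared, so the challenger, being the best of $q$ choices, has at most $q$ past opponents.

At a critical step, at least $q\ge\beta n$ candidates outside $S$ are therefore eligible. Averaging (4) over $j$ bounds the conditional expectation of $e^{-\gamma\Phi_t(s)}$ by
$$1-\beta(1-e^{-\gamma^2})\le e^{-\beta\gamma^2/2}.$$
At any other step it is at most one.

**Step 3: conclusion.** Let $X$ be the number of critical steps. Step 2 gives
$$\mathbb E\exp\Big(\frac{\beta\gamma^2X}2-\gamma\sum_t\Phi_t(s)\Big)\le1.$$
By Markov's inequality and (3), with probability at least $1-e^{-\ell}$,
$$\frac Xd\le\frac{32|S|}{\gamma\sqrt d\,\beta^{7/4}}+\frac{2\ell}{\beta\gamma^2d}\le\beta(|S|+\ell).$$

Suppose that at least $4q$ survivors lie outside $S$. They were alive throughout, so every step with a challenger in $S$ was critical. Each eliminated member of $S$ accounts for $d$ such steps, so at most $X/d$ members are eliminated. ∎

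### A.3 Proof of Theorem 3.2

First let $K=1$. No step of the algorithm repeats a pair.

**Parameters.** Put $\tau=J+J'=O(\lambda)$ and $\ell=\log((\tau+3)/\delta)$. Let $d_t=O(t^{12}/\gamma^2)$ be the number of lives in the $t$-th sieve, and let $D=\sum_{t\le\tau}d_t=O(\tau^{13}/\gamma^2)$. For large $C_0$,
$$2D\le\tfrac34\beta_\tau^2b,\qquad\ell\le\frac{\gamma b}{32},\qquad b\,e^{-\gamma^2b/64}\le e^{-\ell}.\tag{5}$$
Note also that $\sum_t\beta_t\le1/256$, and that $\beta_tb\ge1$ for $t\le\tau$.

Halving leaves exactly $b$ candidates. Cleaning removes at most $b/8+9b\sum_t\beta_t<b/4$ more, so every sieve has $n\ge3b/4$.

Charge each comparison to its challenger. Over all sieves, a candidate is charged at most $D$ times. The pairs compared earlier within a group, plus $nd_t$, therefore number at most $nD\le\beta_t^2n^2/2$. So Lemma 3.1 applies to every sieve.

**Generation and halving.** The expected number of correct candidates is at least $4b$. By the Chernoff bound, there are at least $b$ of them except with probability $e^{-b}\le e^{-\ell}$.

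Let $k_t$ be the number of correct candidates after $t$ halvings. Apply Lemma 3.1 with $S$ the set of correct candidates.

- In its first case, $k_t\ge n/2-4q\ge b(1-16\beta_t)$, using $q\le2\beta_tn$ and $n/2\ge b$.
- In its second case, $k_t\ge(1-\beta_t)k_{t-1}-\beta_t\ell\ge\min\{k_{t-1},b\}-2\beta_tb$.

Either way, $\min\{k_t,b\}\ge\min\{k_{t-1},b\}-16\beta_tb$. After halving, at most $b/16$ candidates are incorrect.

**Cleaning.** Put $I_s=2^{-s}b/16$, and suppose that at most $I_{s-1}$ candidates are incorrect before round $s$. With verdicts reversed, Lemma 3.1 applies with $S$ the set of incorrect candidates.

There are $\lceil I_{s-1}\rceil+4q$ survivors, so at least $4q$ lie outside $S$ and the second case holds. By (5), $\ell\le I_{J'}$. The candidates we keep thus include at most $\beta_{J+s}(I_{s-1}+\ell)\le I_s$ incorrect ones. After cleaning, at most $I_{J'}\le\gamma b/16$ are incorrect.

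**League.** At most $bD$ remaining pairs have met. So at most $8D\le b/16$ candidates are discarded for having more than $b/4$ past opponents. At least $11b/16$ remain, and each has at least
$$\frac{11b}{16}-1-\frac b4-\frac{\gamma b}{16}\ge\frac b4$$
correct opponents that it has not met.

Draw the outcomes of all these new matches in advance. An incorrect candidate has expected score at most $-\gamma b/2+\gamma b/16=-7\gamma b/16$. By Hoeffding's inequality, it reaches $-\gamma b/4$ with probability at most $e^{-\gamma^2b/64}$. By (5), no incorrect candidate does so, except with probability $e^{-\ell}$.

On every run, the scores sum to zero and are at most $b$. The fraction $f$ of candidates reaching the threshold therefore satisfies $fb\ge(1-f)\gamma b/4$, so $f\ge\gamma/5$. The league always returns a candidate, after at most $5/\gamma$ trials in expectation.

A union bound over generation, the $\tau$ sieves and the league bounds the failure probability by $(\tau+2)e^{-\ell}\le\delta$.

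**Cost.** We have $N=2^Jb\le8b/p$. The expected number of comparisons is at most
$$\sum_{t\le J}2^{J-t+1}b\,d_t+bD+\frac{5b}\gamma=O\Big(\frac b{\gamma^2}\Big(\frac1p+\tau^{13}\Big)\Big).$$
Since $\tau^{13}=O(1/p+\log^{13}(1/\gamma))$, this proves the theorem for $K=1$.

For Remark 3.4, stop the league after $\lceil5\ell/\gamma\rceil$ trials. This adds at most $e^{-\ell}$ to the failure probability, which remains at most $\delta$. The league then costs $O(b\ell/\gamma)$, which is $O(b/(p\gamma^2))$ when $L\le1/(p\gamma)$.

**General $K$.** Let $K'=2k+1$ be the largest odd number not exceeding $K$, and replace each comparison by a majority of $K'$ calls. If one call succeeds with probability $1/2+\varepsilon$, the majority's success probability has derivative
$$K'\binom{2k}k4^{-k}(1-4\varepsilon^2)^k$$
in $\varepsilon$. This is nonnegative, and it is at least $e^{-4}\sqrt{K/8}$ for $0\le\varepsilon\le\gamma$, because $K\gamma^2\le1$.

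The majority judge thus satisfies Assumption 2.1 with advantage $\gamma'=e^{-4}\gamma\sqrt{K/8}$. Running the algorithm with $\gamma'$ and paying at most $K$ calls per comparison gives the stated bounds. ∎

## B An example for the knockout algorithm

Take $K=1$. Suppose that a candidate is correct with probability exactly $p$, and that $A(x,y)=2\gamma$ on every mixed pair. Let $p_i$ be the probability that a winner at level $i$ of the knockout is correct. The recursion of [1, Theorem 2.4] holds with equality:
$$p_{i+1}=p_i+2\gamma p_i(1-p_i).$$
Hence $p_{i+1}\le(1+2\gamma)p_i$ and $1-p_{i+1}\ge(1-2\gamma)(1-p_i)$. Reaching failure probability $\delta$ with $N$ a power of two requires
$$\log_2N\ge\max\Big\{\frac{\log((1-\delta)/p)}{\log(1+2\gamma)},\ \frac{\log((1-p)/\delta)}{-\log(1-2\gamma)}\Big\}=\Omega\Big(\frac1\gamma\log\frac1{p\delta}\Big).$$
This matches the sufficient condition in [1] up to a constant factor in the exponent. The improvement in Theorem 3.2 therefore requires a different algorithm.
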